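\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Beyond operator convexity along lines: a threshold for the\\
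barrier parameter of $\alpha$-$z$ R\'enyi cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Saunderson and Fawzi used operator convexity along lines to obtain self-concordant barriers with the optimal parameter $2n+1$ for sandwiched R\'enyi entropies of $n\times n$ matrices, for orders in $[\frac12,2]$. They asked how far this extends to other trace functions. We study the epigraph of the $\alpha$-$z$ quasi-relative entropy for $\alpha>1$, throughout its range of joint convexity. For $n\geq2$, we show that this cone has a barrier with parameter $2n+1$ if and only if $z\geq1$. For $z<1$, every self-concordant barrier has parameter at least $2n+1+c(z)(n-1)$, where $c(z)>0$ is explicit and tends to $1$ as $z\to\frac12$. This obstruction disappears on diagonal matrices. We also construct barriers with parameter $2n+1$ for $z>1$ and $3n+1$ for $z<1$, so the worst case over the family lies between $3n$ and $3n+1$. A new construction is necessary: for $n\geq2$ and $z\notin\{1,\alpha\}$, no reweighting of the natural logarithmic barrier is self-concordant.
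\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be a convex function of two positive definite $n\times n$ matrices which is positively homogeneous of degree one. An interior-point method handles the constraint $t\geq f(X,Y)$ through a self-concordant barrier for the cone $\cl\epi f$, and its iteration bound is proportional to the square root of the barrier parameter~\cite{NN}. Restricting to diagonal matrices shows that this parameter is at least $2n+1$~\cite[Corollary 3.13]{FS}.

For the quantum relative entropy and the Petz quasi-relative entropies, Fawzi and Saunderson~\cite{FS} proved that this bound is attained by the natural barrier
\begin{equation}\label{eqn:natural}
    (t,X,Y)\mapsto-\log(t-f(X,Y))-\log\det X-\log\det Y.
\end{equation}
He, Saunderson and Fawzi~\cite{HSF} showed that the same is true whenever $f$ is operator convex along lines, and verified this condition, or its concave counterpart, for the sandwiched quasi-relative entropies of orders in $[\frac12,2]$. They asked how far their results extend to
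\begin{equation*}
    \Psi_{p,q,s}(X,Y)=\tr\bigl[(Y^{q/2}X^pY^{q/2})^s\bigr],
\end{equation*}
and left open the construction of barriers in the convex range with $p\geq1$ and $q\leq0$.

In all of these results, noncommuting matrices need no larger parameter than diagonal ones. In this paper we show that this fails for $\Psi_{p,q,s}$, whatever barrier is used. For the homogeneous functions with $p\geq1$ and $q<0$, we find exactly where it fails, and we determine the worst-case parameter up to an additive $1$.

\subsection{The \texorpdfstring{$\alpha$-$z$}{alpha-z} R\'enyi entropies}

The $\alpha$-$z$ R\'enyi entropy~\cite{AD} is $\log(Q_{\alpha,z})/(\alpha-1)$, where
\begin{equation*}
    Q_{\alpha,z}(X,Y)\coloneqq\tr\Bigl[\bigl(Y^{\frac{1-\alpha}{2z}}X^{\frac{\alpha}{z}}Y^{\frac{1-\alpha}{2z}}\bigr)^z\Bigr].
\end{equation*}
These are the functions $\Psi_{p,q,s}$ which are homogeneous of degree one. The choice $z=1$ gives the Petz quasi-relative entropy, and $z=\alpha$ gives the sandwiched one.

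\paragraph{Convexity properties}
Completing a long line of work, Zhang~\cite{Z20} proved that for $\alpha>1$ the function $Q_{\alpha,z}$ is jointly convex in all dimensions precisely on the range
\begin{equation}\label{eqn:range}
    \alpha>1,\qquad\max\{\alpha/2,\ \alpha-1\}\leq z\leq\alpha.
\end{equation}
On this range, which forces $z>\frac12$, we write $\cK^n_{\alpha,z}\coloneqq\cl\epi Q_{\alpha,z}$. We let $\nu_n(\alpha,z)$ be the infimum of the parameters of all self-concordant barriers for this cone.

\paragraph{Bounds on barrier parameters}
The results above give $\nu_n(\alpha,z)=2n+1$ on the two segments $z=1$ and $z=\alpha\leq2$. We know of no earlier lower bound exceeding $2n+1$ for these cones. For general cones, lower bounds have been obtained from recession directions~\cite[Theorem 5.4.1]{Nes} and from cross-ratios~\cite{Hil}. The optimal parameter of the three-dimensional power cone was recently found in~\cite{ZFD}, and dimension-dependent bounds for $\ell_p$ balls and cones appear in~\cite{BCLL,PH}. Our lower bound borrows the use of recession directions, as well as the averaging over sign vectors found in~\cite{BCLL,PH}.

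\paragraph{Main results}
Our first result applies to all self-concordant barriers, logarithmically homogeneous or not.

\begin{thm}\label{thm:lower}
    Let $(\alpha,z)$ satisfy~\eqref{eqn:range} with $z<1$. For every positive integer $n$, any self-concordant barrier for $\cK^n_{\alpha,z}$ has parameter at least $2n+1+c(z)(n-1)$, where
    \begin{equation*}
        c(z)\coloneqq\max_{0\leq\kappa\leq1}\Bigl\{\kappa^2-2(2\kappa-\kappa^2)^{\frac{2z}{2z-1}}\Bigr\}.
    \end{equation*}
    Moreover, $c(z)>0$ for all $z\in(\frac12,1)$, and $c(z)\to1$ as $z\to\frac12$.
\end{thm}
\begin{proof}
    See Section~\ref{sec:lower}.
\end{proof}

On diagonal matrices $Q_{\alpha,z}$ does not depend on $z$. Since $z<1$ forces $\alpha<2$, the diagonal section of the cone in Theorem~\ref{thm:lower} has a $(2n+1)$-self-concordant barrier by~\cite{FS}. The excess is therefore due to noncommutativity. Our second result shows that the condition $z<1$ cannot be relaxed, and that the limiting bound $3n$ can be raised by at most one.

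\begin{thm}\label{thm:upper}
    Let $(\alpha,z)$ satisfy~\eqref{eqn:range}, and let $n$ be a positive integer.
    \begin{enumerate}[label=(\roman*)]
        \item Suppose $z>1$, and let $\sigma_1,\ldots,\sigma_n$ be the eigenvalues of $Y^{\frac{1-\alpha}{2z}}X^{\frac{\alpha}{z}}Y^{\frac{1-\alpha}{2z}}$. Then
        \begin{equation*}
            \inf_{r\in(0,1)^n}\Bigl\{-\log\Bigl(t-\sum_{i=1}^n\sigma_i^zr_i^{1-z}\Bigr)-\sum_{i=1}^n\log(1-r_i)\Bigr\}-\log\det X-\log\det Y
        \end{equation*}
        is a $(2n+1)$-logarithmically homogeneous self-concordant barrier for $\cK^n_{\alpha,z}$. Here $-\log$ of a nonpositive number is $+\infty$.
        \item Suppose $z<1$. Then $\cK^n_{\alpha,z}$ has a $(3n+1)$-logarithmically homogeneous self-concordant barrier, obtained by minimizing~\eqref{eqn:lifted} over one auxiliary $n\times n$ matrix.
    \end{enumerate}
\end{thm}
\begin{proof}
    See Section~\ref{sec:upper}.
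\end{proof}

Once the $\sigma_i$ are known, the infimum in (i) reduces to monotone scalar equations; see~\eqref{eqn:Z}. The case $z=\alpha>2$, which was also asked about in~\cite{HSF}, is included. Adding the case $z=1$ from~\cite{FS}, we obtain the following.

\begin{cor}\label{cor:threshold}
    Let $n\geq2$. On the range~\eqref{eqn:range}, $\nu_n(\alpha,z)=2n+1$ if and only if $z\geq1$, and
    \begin{equation*}
        3n\leq\sup_{\alpha,z}\nu_n(\alpha,z)\leq3n+1.
    \end{equation*}
\end{cor}

Finally, the natural barrier does not extend beyond the Petz and sandwiched families, even where the parameter $2n+1$ is attainable.

\begin{prop}\label{prop:natural}
    Let $n\geq2$, and let $(\alpha,z)$ satisfy~\eqref{eqn:range} with $z\notin\{1,\alpha\}$. There are no weights $c_0,c_1,c_2>0$ for which
    \begin{equation*}
        -c_0\log(t-Q_{\alpha,z}(X,Y))-c_1\log\det X-c_2\log\det Y
    \end{equation*}
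    is self-concordant. Consequently, $-Q_{\alpha,z}$ is not $\beta$-compatible with $\Hm^n_+\times\Hm^n_+$ for any $\beta$, and $Q_{\alpha,z}$ is not operator convex along lines.
\end{prop}
\begin{proof}
    See Section~\ref{sec:natural}.
\end{proof}

\section{Preliminaries}

We write $\Hm^n$, $\Hm^n_+$ and $\Hm^n_{++}$ for the Hermitian, positive semidefinite and positive definite matrices, $\norm{\cdot}_r$ for the Schatten $r$-norm, and $\cL_*$ for the dual of a cone $\cL$. Every Hermitian matrix satisfies $\abs{\tr S^3}\leq(\tr S^2)^{3/2}$. The $2\times2$ case reads
\begin{equation}\label{eqn:2x2}
    x^3+y^3+3(x+y)w^2\leq(x^2+y^2+2w^2)^{3/2},\qquad x,y,w\in\R.
\end{equation}

\subsection{Self-concordant barriers}

A closed convex $C^3$ function $F$, with open domain containing no line, is \emph{self-concordant} if
\begin{equation}\label{eqn:sc}
    \abs{\D^3F(w)[d,d,d]}\leq2(\D^2F(w)[d,d])^{3/2}
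\end{equation}
for all $w$ in its domain and all $d$. Its Hessian is then positive definite. It is a \emph{$\nu$-self-concordant barrier} for the closure of its domain if also $(\D F(w)[d])^2\leq\nu\,\D^2F(w)[d,d]$. The latter holds whenever $F$ is \emph{$\nu$-logarithmically homogeneous}, i.e., $F(\lambda w)=F(w)-\nu\log\lambda$. These properties pass to subspaces which meet the domain. We use the following standard facts; see~\cite[Chapters 2 and 5]{NN} and~\cite[Chapter 5]{Nes}.

\begin{lem}\label{lem:standard}
    Let $F$ be self-concordant.
    \begin{enumerate}[label=(\roman*)]
        \item Let $f(\tau)=F(w+\tau d)$ and $h=f''(0)^{1/2}$. Then $f$ is finite for $h\abs{\tau}<1$, and
        \begin{equation*}
            h^2(1+h\abs{\tau})^{-2}\leq f''(\tau)\leq h^2(1-h\abs{\tau})^{-2},
        \end{equation*}
        the first bound on the whole domain of $f$ and the second for $h\abs{\tau}<1$. These two bounds use only~\eqref{eqn:sc}.
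        \item If the minimum of $F$ over a block of variables is always attained, then the resulting function of the other variables is convex and $C^3$, and satisfies~\eqref{eqn:sc}.
        \item If $F$ is a $\nu$-self-concordant barrier for a proper cone $\cL$, then $F_*(w)=\sup_x\{-\langle w,x\rangle-F(x)\}$ is self-concordant with domain $\interior\cL_*$. It satisfies $-\nabla F_*(w)\in\cL$ and $-\D F_*(w)[w]\leq\nu$.
    \end{enumerate}
\end{lem}

The last inequality is the usual bound $\D F(x)[0-x]\leq\nu$ at $x=-\nabla F_*(w)$. In the setting of (iii), we also have
\begin{equation}\label{eqn:recession}
    w\in\interior\cL_*,\quad d\in\cL_*,\quad w-d\notin\cL_*\qquad\Longrightarrow\qquad-\D F_*(w)[d]\geq1.
\end{equation}
Indeed, $f(\tau)=F_*(w+\tau d)$ is nonincreasing on $[0,\infty)$, so (i) gives $-f'(0)\geq\int_0^\infty f''\geq h\geq1$.

A concave $C^3$ function $f$ is \emph{$\beta$-compatible} with the closure of its domain if $\D^3f(x)[d,d,d]\leq-3\beta\,\D^2f(x)[d,d]$ whenever $x\pm d$ lie in that closure. For $\Hm^n$-valued $f$ the Loewner order is used. If $f$ is real-valued and $\beta$-compatible with $\beta\geq1$, and $G$ is a self-concordant barrier for its domain, then $-\log(f(x)-t)+\beta^3G(x)$ is self-concordant~\cite[Lemma 2.4]{HSF}. Operator concavity along lines implies $1$-compatibility~\cite[Theorem 3.1]{HSF}. We need the following instance.

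\begin{lem}[{\cite[Lemma 4.1(ii)]{HSF}}]\label{lem:hsf}
    For $\alpha\in[1,2]$, the function $-Q_{\alpha,\alpha}$ is $1$-compatible with $\Hm^n_+\times\Hm^n_+$.
\end{lem}

\subsection{A function of three matrices}

For $a,b\in[0,1]$ with $0<a+b<2$, put $z=1/(2-a-b)$ and
\begin{equation*}
    \Phi_{a,b}(A,K,B)\coloneqq\norm{A^{-a/2}KB^{-b/2}}_{2z}^{2z},\qquad A,B\in\Hm^n_{++},\quad K\in\mathbb{C}^{n\times n}.
\end{equation*}
This function is homogeneous of degree one. It is jointly convex by~\cite[Theorem 1.1]{Z21}, where the case $ab=0$ follows by a limit. As in~\cite[Remark 2.3]{Z21}, it specializes to our function:
\begin{equation}\label{eqn:ab}
    Q_{\alpha,z}(X,Y)=\Phi_{a,b}(X,X,Y),\qquad a=2-\frac{\alpha}{z},\quad b=\frac{\alpha-1}{z}.
\end{equation}
On the range~\eqref{eqn:range} we have $a\in[0,1]$ and $b\in(0,1]$. The threshold $z=1$ is the line $a+b=1$.

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:natural}}

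When $z<\alpha$, an off-diagonal entry of $X$ can be large enough to affect $Q_{\alpha,z}$ and still be too small to affect positive definiteness. We use this to produce $n-1$ variables which the constraint $X\succ0$ does not control.

Let $a,b$ be as in~\eqref{eqn:ab}, suppose $p\coloneqq\alpha/z=2-a>1$, and fix $\gamma\in(\frac12,\frac p2)$. For $x,y\in\R^n$, $k\in\R^{n-1}$ and $\eps>0$, define a real symmetric tridiagonal matrix $X_\eps$ and a diagonal matrix $Y_\eps$ by
\begin{equation*}
    (X_\eps)_{ii}=\eps^ix_i,\qquad(X_\eps)_{i,i+1}=\eps^{i+\gamma}k_i,\qquad(Y_\eps)_{ii}=\eps^{((i-1)p+2\gamma)/b}\,y_{i-1},
\end{equation*}
where $y_0\coloneqq y_n$. The map $(x,y,k)\mapsto(X_\eps,Y_\eps)$ is linear and injective.

\begin{lem}\label{lem:limit}
    Fix $x,y\in\R^n_{++}$ and $k\in\R^{n-1}$, and let $D_\eps$ be the diagonal part of $X_\eps$. As $\eps\to0$, we have $D_\eps^{-1/2}X_\eps D_\eps^{-1/2}\to I$ and
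    \begin{equation*}
        Q_{\alpha,z}(X_\eps,Y_\eps)\to Q_0(x,y,k)\coloneqq\sum_{i=1}^{n-1}\abs[\big]{k_ix_i^{-a/2}y_i^{-b/2}}^{2z}.
    \end{equation*}
\end{lem}
\begin{proof}
    The off-diagonal entries of $D_\eps^{-1/2}X_\eps D_\eps^{-1/2}$ are $O(\eps^{\gamma-1/2})$, which proves the first claim. Since $\lambda\mapsto\lambda^{-a}$ is operator decreasing, $(1-o(1))D_\eps^{-a}\preceq X_\eps^{-a}\preceq(1+o(1))D_\eps^{-a}$. Writing $X_\eps^p=X_\eps X_\eps^{-a}X_\eps$ and using monotonicity of $S\mapsto\tr S^z$, we get
    \begin{equation*}
        Q_{\alpha,z}(X_\eps,Y_\eps)=(1+o(1))\,\norm[\big]{D_\eps^{-a/2}X_\eps Y_\eps^{-b/2}}_{2z}^{2z}.
    \end{equation*}
    The matrix on the right is tridiagonal. As $a+p=2$, its $(i,i+1)$ entry equals $k_ix_i^{-a/2}y_i^{-b/2}$, its diagonal entries are $O(\eps^{p/2-\gamma})$, and its subdiagonal entries are $O(\eps^{p-1})$. It therefore converges to a weighted shift, whose nonzero singular values are the moduli of the nonzero weights.
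\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Suppose $\cK^n_{\alpha,z}$ has a $\nu$-self-concordant barrier. By restriction, so does each of the proper cones
\begin{equation*}
    \cL^\eps\coloneqq\{(t,x,y,k):(t,X_\eps,Y_\eps)\in\cK^n_{\alpha,z}\}.
\end{equation*}
Let $H_\eps$ be the conjugate of the restricted barrier, as in Lemma~\ref{lem:standard}(iii).

\paragraph{The limiting cone}
We claim that $\cL^\eps\to\cL\coloneqq\cl\epi Q_0$ in the Painlev\'e--Kuratowski sense. By Lemma~\ref{lem:limit}, each $v_0\in\interior\cL$ lies in $\cL^\eps$ for all small $\eps$. By convexity, so does a fixed neighborhood of $v_0$. Conversely, suppose $v_\eps\in\cL^\eps$ converges to $v$ along a sequence $\eps\to0$. Then $v+v_0=v_\eps+(v_0+v-v_\eps)$ eventually lies in $\cL^\eps$, and its $x$ and $y$ coordinates are positive. Lemma~\ref{lem:limit} gives $v+v_0\in\cL$, and letting $v_0\to0$ proves the claim.

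Duality of closed convex cones is continuous under this convergence~\cite[Corollary 11.35]{RW}. Hence each point of $\interior\cL_*$ is eventually in $\interior\cL^\eps_*$, and each point outside $\cL_*$ is eventually outside $\cL^\eps_*$.

The cone $\cL$ consists of the points with $x,y\geq0$ for which $t\geq\sum_it_i$ and $\abs{k_i}\leq t_i^{1/(2z)}x_i^{a/2}y_i^{b/2}$ for some $t_i\geq0$, where $x_i^0=1$. These three exponents sum to one. By the weighted arithmetic-geometric mean inequality, after rescaling the dual $k$ coordinates by a constant,
\begin{equation*}
    \cL_*=\bigl\{(u,x,y,k):u,x,y\geq0,\ \ \abs{k_i}\leq u^{1/(2z)}x_i^{a/2}y_i^{b/2}\text{ for }i<n\bigr\}.
\end{equation*}
Fix $\kappa\in(0,1)$. For each $s\in\{\pm1\}^{n-1}$ consider the point $w_s=(1,\mathbf{1},\mathbf{1},\kappa s)\in\interior\cL_*$.

\paragraph{Two estimates}
First, let $d\in\cL_*$ have one of its $u$, $x$ or $y$ coordinates equal to $1$. For any $\beta>0$, we have $d+\beta w_s\in\interior\cL_*$ and $w_s-(d+\beta w_s)\notin\cL_*$. For small $\eps$, \eqref{eqn:recession} and Lemma~\ref{lem:standard}(iii) then give $-\D H_\eps(w_s)[d]\geq1-\beta\nu$. As $\beta$ is arbitrary,
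\begin{equation}\label{eqn:est1}
    -\D H_\eps(w_s)[d]\geq1-o(1).
\end{equation}

Second, let $s$ and $s'$ differ only in coordinate $i$. On the line through $w_s$ and $w_{s'}$, the points with $k_i=\pm(1+\beta)$ are eventually outside $\cL^\eps_*$. By Lemma~\ref{lem:standard}(i), $\partial_{k_i}^2H_\eps\geq(1+\beta-\abs{k_i})^{-2}$ on the segment $[w_s,w_{s'}]$. Integrating over $k_i\in[-\kappa,\kappa]$, and averaging uniformly over $s$, gives
\begin{equation}\label{eqn:est2}
    \E_s\bigl[s_i\,\partial_{k_i}H_\eps(w_s)\bigr]\geq\frac{\kappa}{1-\kappa}-o(1).
\end{equation}

\paragraph{Combining the estimates}
Put $\rho=2\kappa-\kappa^2$ and $\delta=\rho^{2/(a+b)}=\rho^{2z/(2z-1)}<1$. With $\mathbf{1}'=(1,\ldots,1,0)$, the point $d_s=(1,\delta\mathbf{1}',\delta\mathbf{1}',\rho s)$ lies in $\cL_*$. In terms of the coordinate vectors,
\begin{equation*}
    w_s=d_s+e_{x_n}+e_{y_n}+(1-\delta)\sum_{i<n}(e_{x_i}+e_{y_i})-(\rho-\kappa)\sum_{i<n}s_ie_{k_i}.
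\end{equation*}
Apply $-\D H_\eps(w_s)$ to both sides and average over $s$. The left side is at most $\nu$. On the right we use~\eqref{eqn:est2} for the last sum and~\eqref{eqn:est1} for all other terms. Since $\rho-\kappa=\kappa(1-\kappa)$, letting $\eps\to0$ yields
\begin{equation*}
    \nu\geq3+2(n-1)(1-\delta)+(n-1)\kappa^2=2n+1+(n-1)(\kappa^2-2\delta).
\end{equation*}
Taking the supremum over $\kappa$ proves the bound.

For $z<1$ the exponent $2z/(2z-1)$ exceeds $2$, so $\kappa^2-2\delta>0$ for small $\kappa$. As $z\to\frac12$ the exponent tends to infinity, so $\delta\to0$ for each fixed $\kappa<1$. Since $c(z)\leq1$, this shows that $c(z)\to1$.\qed

\subsection{Proof of Proposition~\ref{prop:natural}}\label{sec:natural}

Suppose the weighted barrier is self-concordant. Adding $t$ and minimizing over $t$ shows that $Q_{\alpha,z}-c_1\log\det X-c_2\log\det Y$ satisfies~\eqref{eqn:sc}. Let $f_\eps(\tau)$ be its value at $(X_\eps,Y_\eps)$ for $x=y=\mathbf{1}$ and $k=(\tau,0,\ldots,0)$. By Lemma~\ref{lem:limit}, for $0<\tau\leq1$,
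\begin{equation*}
    \int_{-\tau}^{\tau}(\tau-\abs{u})f_\eps''(u)\,du=f_\eps(\tau)+f_\eps(-\tau)-2f_\eps(0)\to2\tau^{2z}.
\end{equation*}
Pass to a sequence along which $f_\eps''(0)^{1/2}\to h\in[0,\infty]$. The lower bound in Lemma~\ref{lem:standard}(i) rules out $h=\infty$. The two bounds together then give
\begin{equation*}
    h^2\tau^2(1+h\tau)^{-2}\leq2\tau^{2z}\leq h^2\tau^2(1-h\tau)^{-2}
\end{equation*}
for all small $\tau>0$. This forces $z=1$, a contradiction. The remaining claims follow because either property would make some weighted barrier self-concordant.\qed

\section{A cubic inequality for random matrices}\label{sec:cubic}

Our barriers will be averages of log-determinants. Averaging does not preserve self-concordance in general, because a random Hermitian matrix can violate $\E\tr T^3\leq(\E\tr T^2)^{3/2}$. In this section we prove this inequality for the random matrices that we will meet.

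\begin{defn}
    A random Hermitian matrix with finite third moments is \emph{admissible} if, in some fixed orthonormal basis, it has the form
    \begin{equation}\label{eqn:admissible}
        S=\begin{bmatrix}R&W\\W^*&D\end{bmatrix},
    \end{equation}
    where $D$ and the eigenvalues of $R$, with multiplicities, are deterministic.
\end{defn}

\begin{thm}\label{thm:cubic}
    Let $T=\bar T+U+V$ be Hermitian, where $\bar T$ is deterministic and $U,V$ are independent with mean zero. If $\bar T+U$ and $\bar T+V$ are admissible, possibly in different bases, then
    \begin{equation*}
        \abs{\E\tr T^3}\leq(\E\tr T^2)^{3/2}.
    \end{equation*}
\end{thm}

The proof uses the cubic form
\begin{equation*}
    \pi(\lambda,S)\coloneqq\lambda^3-3\lambda\tr S^2+2\tr S^3.
\end{equation*}
It has only real roots in $\lambda$, because $\abs{\tr S^3}\leq(\tr S^2)^{3/2}$. This correspondence between bounded cubic forms and hyperbolic cubics is taken from Saunderson~\cite[Section 5.1]{Sau}. By G\aa rding's theorem~\cite{Gar}, the set where $\lambda$ exceeds the largest root, namely
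\begin{equation*}
    \cC=\{(\lambda,S):\lambda>\norm{S}_2,\ \pi(\lambda,S)>0\},
\end{equation*}
is a convex cone and a connected component of $\{\pi>0\}$.

\begin{lem}\label{lem:mean}
    Let $S$ be admissible, and let $\Lambda$ be the largest real root of $\lambda\mapsto\E\pi(\lambda,S)$. Then $\Lambda\geq0$, and $\pi(\lambda,\E S)\geq\E\pi(\lambda,S)$ for all $\lambda\geq\Lambda$.
\end{lem}
\begin{proof}
    We have $\tr S^3=\tr R^3+\tr D^3+3\tr W^*RW+3\tr WDW^*$. Using~\eqref{eqn:2x2} with $x=\norm{R}_2$, $y=\norm{D}_2$ and $w^2=\E\norm{W}_2^2$, every admissible matrix satisfies $\E\tr S^3\leq(\E\tr S^2)^{3/2}$. Equivalently,
    \begin{equation}\label{eqn:one-sided}
        \E\pi(\lambda,S)\leq0\quad\text{at}\quad\lambda=(\E\tr S^2)^{1/2}.
    \end{equation}
    Hence $\Lambda\geq(\E\tr S^2)^{1/2}$. The difference $\pi(\lambda,\E S)-\E\pi(\lambda,S)$ is affine in $\lambda$ with slope $3\E\norm{S-\E S}_2^2\geq0$, and equals $\pi(\Lambda,\E S)$ at $\Lambda$. By continuity, it suffices to show that $\pi(\lambda,\E S)\geq0$ for each $\lambda>\Lambda$.

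    Fix such a $\lambda$. We may take $D$ diagonal, with entries $d_j$. If $w_j$ are the columns of $W$, then
    \begin{equation*}
        \pi(\lambda,S)=\pi_0(R)-\sum_jq_j(R,w_j),
    \end{equation*}
    where $\pi_0(R)=\pi(\lambda,R\oplus D)$ and $q_j(R,w)=6w^*((\lambda-d_j)I-R)w$. The number $\pi_1\coloneqq\pi_0(R)$ is deterministic.

    \emph{Positivity.} We first check that $\pi_1>0$. This is clear if $W=0$ almost surely. Otherwise put $\bar q=\sum_j\E q_j(R,w_j)$, and multiply $W$ by $\sqrt\tau$, with $\tau>1$ chosen to make $\E\tr S^2=\lambda^2$. By~\eqref{eqn:one-sided}, $\pi_1-\tau\bar q\leq0<\pi_1-\bar q$, so $\pi_1>\bar q>0$. Thus $(\lambda,R\oplus D)\in\cC$, and convexity gives $\pi_0(\E R)\geq0$. Applying the same scaling to a deterministic matrix whose block $W$ has a single nonzero column shows that $q_j(R,w)>0$ for all $w\neq0$.

    \emph{One column at a time.} We claim that, for each $j$,
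    \begin{equation}\label{eqn:column}
        q_j(\E R,\E w_j)\leq\frac{\pi_0(\E R)}{\pi_1}\,\E q_j(R,w_j).
    \end{equation}
    Both sides are quadratic in $w_j$, so unless $w_j=0$ almost surely we may assume $\E q_j(R,w_j)=\pi_1$. Let $S_j(w)$ be the matrix~\eqref{eqn:admissible} in which $W$ has $j$-th column $w$ and all other columns zero. Let $\Pi_j$ be the rank-one coordinate projector at the position of $d_j$. Expanding, the terms in $u^2$ and $u^3$ cancel, and
    \begin{equation}\label{eqn:affine}
        \pi(\lambda+u,\,S_j(w)+u\Pi_j)=\pi_1-q_j(R,w)+\ell u,
    \end{equation}
    where $\ell=3\bigl((\lambda-d_j)^2-\tr R^2-\sum_{i\neq j}d_i^2\bigr)$ is deterministic. Take $w=0$ here. As $(1,\Pi_j)\in\cl\cC$, we have $\ell\geq0$. If $\ell=0$, the entire line would lie in $\cC$, which is impossible once $\lambda+u<0$. So $\ell>0$.

    Now let $u_*=(q_j(R,w_j)-\pi_1)/\ell$, which has mean zero. The random point $(\lambda+u_*,S_j(w_j)+u_*\Pi_j)$ lies in $\cl\cC$. To see this, start at $(\lambda,R\oplus D)\in\cC$ and follow the path $w=\tau w_j$, $u=\tau^2q_j(R,w_j)/\ell$ for $0\leq\tau\leq1$, along which~\eqref{eqn:affine} equals $\pi_1$. Then decrease $u$ to $u_*$, which keeps~\eqref{eqn:affine} positive until the endpoint. By convexity, the mean of the random point also lies in $\cl\cC$. This gives $\pi_0(\E R)-q_j(\E R,\E w_j)\geq0$, which is~\eqref{eqn:column}.

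    Summing~\eqref{eqn:column} over $j$, we conclude that $\pi(\lambda,\E S)\geq\pi_1^{-1}\pi_0(\E R)\,\E\pi(\lambda,S)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
    A word of length at most three which contains both $U$ and $V$ contains one of them exactly once, so it has mean zero. Therefore
    \begin{equation*}
        \E\pi(\lambda,T)=\E\pi(\lambda,\bar T+U)+\E\pi(\lambda,\bar T+V)-\pi(\lambda,\bar T).
    \end{equation*}
    Let $\lambda\geq0$ be the larger of the two roots $\Lambda$ associated with $\bar T+U$ and $\bar T+V$. One of the first two terms on the right vanishes, and by Lemma~\ref{lem:mean} the other is at most $\pi(\lambda,\bar T)$. Hence $\E\pi(\lambda,T)\leq0$, and so
    \begin{equation*}
        2\,\E\tr T^3\leq3\lambda\,\E\tr T^2-\lambda^3\leq2(\E\tr T^2)^{3/2}.
    \end{equation*}
    The same argument applies to $-T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

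We construct barriers on the open convex cone $\Omega_{a,b}=\{(t,A,K,B):A,B\succ0,\ t>\Phi_{a,b}(A,K,B)\}$, which contains no line. By~\eqref{eqn:ab}, the theorem then follows on setting $A=K=X$ and $B=Y$. Throughout, we write
\begin{equation*}
    M=A^{-a/2}KB^{-b/2},\qquad N=MM^*,
\end{equation*}
and $\sigma_1,\ldots,\sigma_n$ for the eigenvalues of $N$. When $a+b>1$, i.e., $z>1$, define
\begin{equation}\label{eqn:F}
    F_{a,b}\coloneqq\inf_{r\in(0,1)^n}\Bigl\{-\log\Bigl(t-\sum_i\sigma_i^zr_i^{1-z}\Bigr)-\sum_i\log(1-r_i)\Bigr\}-\log\det A-\log\det B.
\end{equation}
Each $\sigma_i^z$ is homogeneous of degree one, so $F_{a,b}$ is $(2n+1)$-logarithmically homogeneous. It tends to $+\infty$ at the boundary of $\Omega_{a,b}$, because
\begin{equation}\label{eqn:blowup}
    F_{a,b}\geq-\log(t-\Phi_{a,b})-\log\det A-\log\det B.
\end{equation}
Both parts of the theorem rest on the next lemma, which we prove in Section~\ref{sec:derivatives}.

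\begin{lem}\label{lem:derivatives}
    Let $a,b\in(0,1]$ with $1<a+b<2$. Then $F=F_{a,b}$ is smooth on $\Omega_{a,b}$. Let $\tau\mapsto(t,A,K,B)$ be a smooth curve in $\Omega_{a,b}$ along which $A$, $K$ and $B$ are affine, and let primes denote derivatives at $\tau=0$. There are real numbers $\delta>0$, $h\geq0$, $\phi_2\geq0$, $\phi_3$, $e$ and $m_3$ such that, with $v=(\phi_2-t'')/\delta$,
    \begin{equation}\label{eqn:jets}
        F''=e^2+v+h^2,\qquad F'''=-2e^3-3ev+\frac{\phi_3-t'''}{\delta}-2m_3,
    \end{equation}
    and
    \begin{equation}\label{eqn:bounds}
        \abs{m_3}\leq h^3,\qquad hA\pm A'\succeq0,\qquad hB\pm B'\succeq0,\qquad\abs{\phi_3}\leq3h\phi_2.
    \end{equation}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:upper}(i)}

Along a line, $t''=t'''=0$. Lemma~\ref{lem:derivatives} gives $F''\geq0$ and, by~\eqref{eqn:2x2} with $2w^2=v$,
\begin{equation}\label{eqn:final}
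    \abs{F'''}\leq2\abs{e}^3+3v(\abs{e}+h)+2h^3\leq2(e^2+v+h^2)^{3/2}.
\end{equation}
Hence $F_{a,b}$ is self-concordant.\qed

\subsection{Proof of Theorem~\ref{thm:upper}(ii)}

Now $0<a+b<1$. As $\Phi_{a,b}(A,K,B)=\Phi_{b,a}(B,K^*,A)$, we may assume $a\leq b$, so that $0\leq a<\frac12$ and $0<b<1$. The function
\begin{equation*}
    \chi(P,A)=\tr\bigl[(A^{-a/2}PA^{-a/2})^{1/(1-a)}\bigr]
\end{equation*}
is the sandwiched quasi-relative entropy of order $1/(1-a)\in[1,2)$, so Lemma~\ref{lem:hsf} applies to it. Put $\lambda_1=(1-a)z$ and $\lambda_2=(1-b)z$, which sum to one. We use the following variant of the variational formula in~\cite[Lemma 2.1]{Z21}:
\begin{equation}\label{eqn:holder}
    \Phi_{a,b}(A,K,B)=\inf_{P\succ0}\bigl\{\lambda_1\chi(P,A)+\lambda_2\Phi_{1,b}(P,K,B)\bigr\}.
\end{equation}
Indeed, H\"older's inequality for $M=(A^{-a/2}P^{1/2})(P^{-1/2}KB^{-b/2})$ gives $\Phi_{a,b}\leq\chi^{\lambda_1}\Phi_{1,b}^{\lambda_2}\leq\lambda_1\chi+\lambda_2\Phi_{1,b}$. For $P=A^{a/2}(N+\eps I)^{\lambda_1}A^{a/2}$, both $\chi$ and $\Phi_{1,b}$ tend to $\tr N^z=\Phi_{a,b}$ as $\eps\to0$.

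On the open convex cone where $A,B,P\succ0$ and $t>\lambda_1\chi+\lambda_2\Phi_{1,b}$, define
\begin{equation}\label{eqn:lifted}
    \hat F(t,A,K,B,P)=F_{1,b}(\hat t,P,K,B)-\log\det A,\qquad\hat t=\frac{t-\lambda_1\chi(P,A)}{\lambda_2}.
\end{equation}
This function is $(3n+1)$-logarithmically homogeneous, and tends to $+\infty$ at the boundary by~\eqref{eqn:blowup}.

Along a line, apply Lemma~\ref{lem:derivatives} to the curve $(\hat t,P,K,B)$, and put $\hat h=(h^2+\tr[(A^{-1}A')^2])^{1/2}$. Then $\hat hP\pm P'\succeq0$ and $\hat hA\pm A'\succeq0$. Lemma~\ref{lem:hsf} gives $\hat t''\leq0$ and $\abs{\hat t'''}\leq-3\hat h\hat t''$. Consequently $v\geq0$ and $\abs{\phi_3-\hat t'''}/\delta\leq3\hat hv$. Also $\abs{m_3}+\abs{\tr[(A^{-1}A')^3]}\leq\hat h^3$. Thus $\hat F''=e^2+v+\hat h^2$, and~\eqref{eqn:final} holds for $\hat F$ with $\hat h$ in place of $h$. So $\hat F$ is self-concordant.

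By~\eqref{eqn:holder}, the domain of $\hat F$ projects onto $\Omega_{a,b}$. Since $\lambda_1\chi(P,A)<t$, the matrix $P$ stays bounded when $(t,A)$ does. Therefore $\min_P\hat F$ is attained, and it tends to $+\infty$ at the boundary of $\Omega_{a,b}$. By Lemma~\ref{lem:standard}(ii), it is a $(3n+1)$-logarithmically homogeneous self-concordant barrier.\qed

\subsection{Proof of Lemma~\ref{lem:derivatives}}\label{sec:derivatives}

The idea is that $\Phi_{a,b}$ interpolates between weighted Hilbert--Schmidt norms, whose squares are operator convex along lines, and a weighted operator norm, which has a log-determinant barrier. Complex interpolation between these endpoints is used for data processing inequalities in~\cite{Bei,Z21}, and harmonic measure on a strip is used for trace inequalities in~\cite{SBT}. We interpolate the exponents of $A$ and $B$ in two separate steps, which supplies the independence required by Theorem~\ref{thm:cubic}.

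\paragraph{The minimizer}
Let $\theta=a+b-1=1-1/z\in(0,1)$. For $\sigma\in\R$ and $\delta>0$, let $\zeta(\sigma,\delta)$ be the positive solution of
\begin{equation*}
    \zeta^{1-\theta}-\frac{\delta}{z-1}\,\zeta^{-\theta}=\sigma.
\end{equation*}
The left side is an increasing diffeomorphism from $(0,\infty)$ onto $\R$, so $\zeta$ is well defined, real analytic, and increasing in $\delta$. The function $\delta\mapsto\delta+\sum_i\sigma_i\zeta(\sigma_i,\delta)^\theta$ has derivative at least one, and increases from $\sum_i\sigma_i^z$ to $\infty$. Hence there are smooth functions $\delta>0$ and $Z=\zeta(N,\delta)\succ0$ on $\Omega_{a,b}$ satisfying
\begin{equation}\label{eqn:Z}
    Z-Z^\theta N=\frac{\delta}{z-1}I,\qquad t=\delta+\tr[Z^\theta N].
\end{equation}
The objective in~\eqref{eqn:F} is convex in $r$. Write $\zeta_i=\zeta(\sigma_i,\delta)$ and $r_i=\sigma_i\zeta_i^{\theta-1}$. If $\sigma_i>0$, then $\sigma_i^zr_i^{1-z}=\sigma_i\zeta_i^\theta$, and~\eqref{eqn:Z} is the stationarity condition in $r_i$. If $\sigma_i=0$, the infimum is approached as $r_i\to0$. Therefore
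\begin{equation}\label{eqn:F-explicit}
    F=-\log\delta-\log\det(I-Z^{\theta-1}N)-\log\det A-\log\det B,
\end{equation}
which is smooth.

\paragraph{An interpolation formula}
Let $\eta$ be distributed according to harmonic measure, seen from $b$, on the boundary of the strip $1-a\leq\re\eta\leq1$. Independently, let $\xi_0$ be distributed according to harmonic measure, seen from $a$, on the boundary of the strip $0\leq\re\xi_0\leq1$. These are point masses when $b=1$ or $a=1$, respectively, and they always have moments of all orders. Set $\xi=\xi_0$ if $\re\eta=1$, and $\xi=a$ otherwise.

Call an entire function on $\mathbb{C}^2$ \emph{tame} if it grows at most polynomially on the set where both real parts lie in $[0,1]$. Using the Poisson formula first in $\xi_0$ and then in $\eta$, we have
\begin{equation}\label{eqn:mean-value}
    \E\,g(\xi,\eta)=g(a,b)\qquad\text{for every tame }g.
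\end{equation}
The event $E=\{\re\xi_0=\re\eta=1\}$ has probability $a\cdot(\theta/a)=\theta$. Conditionally on $E$, the variables $\xi$ and $\eta$ are independent. On $E^c$, the pair $(\re\xi,\re\eta)$ is $(a,1-a)$ or $(0,1)$. Thus $\omega\coloneqq\xi+\eta-1$ has real part $1$ on $E$ and $0$ on $E^c$.

For a random matrix $\bK$, put $\mu=A^{-\xi/2}\bK B^{-\eta/2}$ and
\begin{equation*}
    \cM=\begin{bmatrix}A&\bK\\\bK^*&B\end{bmatrix},\qquad
    \tilde F=-\log\bigl(t-\E[\norm{\mu}_2^2\mid E^c]\bigr)-\E[\log\det\cM\mid E].
\end{equation*}
On $E$, the matrix $\cM$ is congruent to $\bigl[\begin{smallmatrix}I&\mu\\\mu^*&I\end{smallmatrix}\bigr]$, and $\det\cM=\det A\det B\det(I-\mu\mu^*)$. We evaluate $\tilde F$ at
\begin{equation}\label{eqn:K}
    \bK=A^{\xi/2}Z^{(\theta-\omega)/2}MB^{\eta/2},
\end{equation}
which is a tame function of $(\xi,\eta)$ with value $K$ at $(a,b)$. For this choice, $\mu\mu^*$ equals $Z^\theta N$ on $E^c$ and $Z^{\theta-1}N\prec I$ on $E$. By~\eqref{eqn:Z} and~\eqref{eqn:F-explicit}, $\tilde F=F$.

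\paragraph{Stationarity}
Let $\bK(\tau)$ be~\eqref{eqn:K} along the given curve. By Duhamel's formula for derivatives of the matrix exponential, all its $\tau$-derivatives are tame, locally uniformly in $\tau$. Also, $\bK$ is bounded, and $\cM^{-1}$ is bounded on $E$. We may therefore differentiate under the expectations. Below, $\D^k\tilde F$ denotes the multilinear form obtained by doing so, which is finite on tame directions.

The derivative of $\tilde F$ with respect to $\bK$, at~\eqref{eqn:K} and in a tame direction $\mathbf{V}$, is
\begin{equation*}
    \frac{2}{\delta}\re\E\bigl[\tr\mu^*\Delta\bigm|E^c\bigr]+2\re\E\bigl[\tr\mu^*(I-\mu\mu^*)^{-1}\Delta\bigm|E\bigr],\qquad\Delta=A^{-\xi/2}\mathbf{V}B^{-\eta/2}.
\end{equation*}
On $E^c$, which has probability $1/z$, we have $\bar\omega=-\omega$ and so $\mu^*=M^*Z^{(\theta+\omega)/2}$. On $E$, which has probability $(z-1)/z$, we have $\bar\omega=2-\omega$ and so $\mu^*=M^*Z^{(\theta+\omega)/2-1}$. Moreover $(I-\mu\mu^*)^{-1}=(z-1)Z/\delta$ on $E$, by~\eqref{eqn:Z}. The derivative therefore equals
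\begin{equation*}
    \frac{2z}{\delta}\re\E\tr\bigl[M^*Z^{(\theta+\omega)/2}A^{-\xi/2}\mathbf{V}B^{-\eta/2}\bigr].
\end{equation*}
By~\eqref{eqn:mean-value}, this is zero whenever $\mathbf{V}$ vanishes at $(a,b)$. Since $K$ is affine in $\tau$, this covers the second and third $\tau$-derivatives of $\bK(\tau)$, for every $\tau$.

Regard $\tilde F$ as a function of $(\tau,\bK)$, and let $c(\tau)=(\tau,\bK(\tau))$. We have shown that $\D\tilde F[c'']=\D\tilde F[c''']=0$ along $c$. Differentiating the first identity gives $\D^2\tilde F[c',c'']=0$. The chain rule now yields
\begin{equation*}
    F''=\D^2\tilde F[c',c'],\qquad F'''=\D^3\tilde F[c',c',c'].
\end{equation*}
In other words, we may compute as if $\bK$ were affine in $\tau$. Let $\phi_k$ be the mean, conditional on $E^c$, of the $k$-th derivative of $\norm{\mu}_2^2$ in the direction $(A',\bK',B')$, and let
\begin{equation*}
    m_k=\E\bigl[\tr[(\cM^{-1}\cM')^k]\bigm|E\bigr],\qquad h=m_2^{1/2},\qquad e=(t'-\phi_1)/\delta.
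\end{equation*}
Differentiating the two terms of $\tilde F$ gives~\eqref{eqn:jets}. It remains to prove~\eqref{eqn:bounds}.

\paragraph{The determinant term}
Condition on $E$. Let $\tilde Z=\zeta(M^*M,\delta)$, so that $Z^wM=M\tilde Z^w$ for all $w\in\mathbb{C}$, and put
\begin{equation*}
    f=A^{\xi/2}Z^{(1-\xi)/2},\qquad g=\bigl(\tilde Z^{(1-\eta)/2}B^{\eta/2}\bigr)^*,\qquad C=Z^{(\theta-1)/2}M.
\end{equation*}
The exponents $1-\xi$ and $1-\eta$ are imaginary, so $ff^*=A$, $gg^*=B$ and $\bK=fCg^*$. Thus, along the whole curve,
\begin{equation*}
    \cM=G\cM_0G^*,\qquad G=f\oplus g,\qquad\cM_0=\begin{bmatrix}I&C\\C^*&I\end{bmatrix}\succ0,
\end{equation*}
and $\cM_0$ is deterministic. At $\tau=0$, factor $\cM_0=LL^*$ with $L$ deterministic, and put $\Gamma=f^{-1}f'\oplus g^{-1}g'$. Then $\cM^{-1}\cM'$ is similar to the Hermitian matrix
\begin{equation}\label{eqn:T}
    T=(GL)^{-1}\cM'(GL)^{-*}=L^{-1}\cM_0'L^{-*}+L^{-1}\Gamma L+(L^{-1}\Gamma L)^*.
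\end{equation}
As $f$ depends only on $\xi$ and $g$ only on $\eta$, we can write $T=\bar T+U(\xi)+V(\eta)$ with $U,V$ independent and of mean zero. A different choice of $L$ conjugates $T$ by a fixed unitary.

Choose $L$ block lower triangular with upper left block $I$. By the first expression in~\eqref{eqn:T}, the upper left block of $T$ is $f^{-1}A'f^{-*}$. It does not depend on $\eta$, so it is also the upper left block of $\bar T+U$. Its eigenvalues are those of $A^{-1}A'$, which are deterministic. Next, $L^{-1}(f^{-1}f'\oplus0)L$ has zero second block column, so by the second expression in~\eqref{eqn:T} the lower right block of $U$ vanishes. Hence $\bar T+U$ is admissible. Comparing $T$ with its upper left block also gives $h^2\geq\tr[(A^{-1}A')^2]$, so $hA\pm A'\succeq0$.

Choosing $L$ block upper triangular with lower right block $I$ shows in the same way that $\bar T+V$ is admissible and that $hB\pm B'\succeq0$. Theorem~\ref{thm:cubic} now gives $\abs{m_3}\leq h^3$.

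\paragraph{The quadratic term}
On $E^c$ we have $\norm{\mu}_2^2=\tr[\bK^*A^{-x}\bK B^{x-1}]$, where $x=\re\xi\in[0,1]$. For $\ell\in[0,1]$, let $\mathcal{S}_\ell$ be the positive definite operator $W\mapsto\ell AW+(1-\ell)WB$ on $\mathbb{C}^{n\times n}$. For scalars $u,w>0$, the product $u^{-x}w^{x-1}$ is the mean of $(\ell u+(1-\ell)w)^{-1}$ when $\ell$ has the beta distribution with parameters $(x,1-x)$, understood as the point mass at $x$ if $x\in\{0,1\}$. So $\norm{\mu}_2^2$ is an average of the functions $\psi=\langle\bK,\mathcal{S}_\ell^{-1}\bK\rangle$.

With $W=\mathcal{S}_\ell^{-1}(\bK'-\mathcal{S}_\ell'\mathcal{S}_\ell^{-1}\bK)$, the second and third derivatives of $\psi$ in the direction $(A',\bK',B')$ are
\begin{equation*}
    2\langle W,\mathcal{S}_\ell W\rangle\qquad\text{and}\qquad-6\langle W,\mathcal{S}_\ell'W\rangle.
\end{equation*}
The bounds on $A'$ and $B'$ imply $h\mathcal{S}_\ell\pm\mathcal{S}_\ell'\succeq0$. Averaging gives $\phi_2\geq0$ and $\abs{\phi_3}\leq3h\phi_2$, which completes the proof.\qed

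\section{Conclusion}

For $n\geq2$, the convex $\alpha$-$z$ family with $\alpha>1$ places two different limits on the results of~\cite{HSF}. The natural barrier is confined to the lines $z=1$ and $z=\alpha$. The parameter $2n+1$ persists on the larger region $z\geq1$, and is unattainable everywhere below it.

Our construction also gives barriers, which we do not claim are optimal, for the inhomogeneous functions with $q<0$ in scenario (iii) of~\cite[Section 6]{HSF}.

\begin{prop}
    Let $1\leq p\leq2$, $-1\leq q<0$, $p+q>0$ and $s\geq1/(p+q)$. Then $\cl\epi\Psi_{p,q,s}$ has a $(4n+1)$-self-concordant barrier.
\end{prop}
\begin{proof}
    Choose $a\in[2-p,1]$ and $b\in[-q,1]$ with $a+b=2-1/s$, taking $a=2-p$ if $s\leq1$. Then
    \begin{equation*}
        \Psi_{p,q,s}(X,Y)=\Phi_{a,b}(X^{(2-p)/a},X,Y^{-q/b}),
    \end{equation*}
    where the first argument is read as $X$ if $a=2-p$. Section~\ref{sec:upper} gives a barrier for $\cl\Omega_{a,b}$ with parameter $2n+1$ if $s>1$, and $3n+1$ if $s<1$. If $s=1$, the computation for the quadratic term in Section~\ref{sec:derivatives} shows that $-\Phi_{a,b}$ is $1$-compatible, which gives parameter $2n+1$.

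    Matrix powers with exponents in $[0,1]$ are $1$-compatible with $\Hm^n_+$~\cite{FS}, and increasing $A$ or $B$ is a recession direction of $\Omega_{a,b}$. By the composition theorem~\cite[Theorem 5.4.4]{Nes}, we may substitute such a power for $A$ or $B$, provided we add the log-determinant barrier of its argument. Each substitution adds $n$ to the parameter. At most two are needed if $s>1$, and at most one if $s\leq1$.
\end{proof}

Two questions remain open. For fixed $z\in(\frac12,1)$, our bounds show that $\nu_n(\alpha,z)-(2n+1)$ grows linearly in $n$, but they only place the slope between $c(z)$ and $1$. We have also not determined the exact value of the supremum in Corollary~\ref{cor:threshold}.

\begin{thebibliography}{99}
\small
\bibitem{NN} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{FS} H. Fawzi and J. Saunderson, ``Optimal self-concordant barriers for quantum relative entropies,'' \emph{SIAM J. Optim.}, vol. 33, 2023.
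\bibitem{HSF} K. He, J. Saunderson, and H. Fawzi, ``Operator convexity along lines, self-concordance, and sandwiched R\'enyi entropies,'' arXiv:2502.05627, 2025.
\bibitem{AD} K. M. R. Audenaert and N. Datta, ``$\alpha$-$z$-R\'enyi relative entropies,'' \emph{J. Math. Phys.}, vol. 56, 2015.
\bibitem{Z20} H. Zhang, ``From Wigner--Yanase--Dyson conjecture to Carlen--Frank--Lieb conjecture,'' \emph{Adv. Math.}, vol. 365, 2020.
\bibitem{Nes} Y. Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.
\bibitem{Hil} R. Hildebrand, ``A lower bound on the barrier parameter of barriers for convex cones,'' \emph{Math. Program.}, vol. 142, 2013.
\bibitem{ZFD} R.-J. Zhang, W. Fu, and Y.-H. Dai, ``The optimal barrier parameter of the three-dimensional power cone,'' arXiv:2611.06404, 2026.
\bibitem{BCLL} S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li, ``An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time,'' in \emph{Proc. STOC}, 2018.
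\bibitem{PH} V. Pirau and R. Hildebrand, ``Improving the lower bound on the barrier parameter,'' arXiv:2612.13010, 2026.
\bibitem{Z21} H. Zhang, ``Some convexity and monotonicity results of trace functionals,'' arXiv:2108.05785, 2021.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sau} J. Saunderson, ``Certifying polynomial nonnegativity via hyperbolic optimization,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 3, 2019.
\bibitem{Gar} L. G\aa rding, ``An inequality for hyperbolic polynomials,'' \emph{J. Math. Mech.}, vol. 8, 1959.
\bibitem{Bei} S. Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' \emph{J. Math. Phys.}, vol. 54, 2013.
\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel, ``Multivariate trace inequalities,'' \emph{Commun. Math. Phys.}, vol. 352, 2017.
\end{thebibliography}

\end{document}
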